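# Attribute-Blind DiRe Committees: Approximately Representing Every Voter Population in Low-Dimensional Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In Relia's DiRe model, a voter population is represented when the elected committee contains enough members of the committee that the population would elect on its own. The populations are declared in advance. We ask whether the declaration is needed: can one deterministic, Pareto-efficient rule give *every* subset of the voters nearly its proportional share of its own winners?

With $k$ seats and $m$ candidates, the answer depends on the dimension of the preferences. For Euclidean preferences with known candidate positions in $\mathbb R^d$, we construct a rule under which every population falls short by $O(kd^4\log\log m\,\log\log k/\log k)$ seats. This is $o(k)$ when $d$ is fixed and $m$ is polynomial in $k$. We give no running-time bound for this rule. On a line, a shortfall of $O(\sqrt{k\log m})$ is achievable, and $\Omega(\sqrt k)$ is unavoidable when $m\ge k(\sqrt k+1)$. In contrast, every efficient rule falls short by $k/5$ for some candidate positions in dimension $O(\log^2k)$, and by nearly $k$ on unrestricted preferences with $m\gg k$. The positive results extend to diversity constraints, with efficiency restricted to candidates of the same type and a loss that grows with the number of types.

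## 1 Introduction

A committee usually answers to many overlapping constituencies. A parliament serves regions, generations and language communities, and a streaming catalogue serves many kinds of viewers. Relia [1] models this by letting each voter population $P$ elect its own committee $W_P$. The overall committee $W$ must then contain a prescribed number of members of each $W_P$. With $n$ voters and $k$ seats, the natural number is $k|P|/n$, rounded down.

With one voter attribute and no diversity constraints, these quotas can always be met, since they sum to at most $k$. With $\pi$ attributes they can sum to $\pi k$, so the populations' committees must overlap. A population that nobody thought to declare receives no protection at all.

**Example 1.** Let $k=2$. Two northern voters submit $c_1\succ c_2\succ c_3\succ c_4$ and $c_2\succ c_1\succ c_4\succ c_3$. Two southern voters submit $c_3\succ c_2\succ c_4\succ c_1$ and $c_4\succ c_1\succ c_3\succ c_2$. The southern Borda scores are $(2,2,4,4)$, so the South elects $\{c_3,c_4\}$. The overall scores are $(7,7,5,5)$, so $k$-Borda elects $\{c_1,c_2\}$. Half of the voters get none of their winners.

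One remedy is to declare the South a population and impose a constraint. Another is to change the rule, which determines both $W$ and $W_P$. This leads to our question:

> *Is there a rule that satisfies the representation constraints of all possible populations without being told any voter attributes?*

A constant rule does so trivially, and hence we require Pareto efficiency. The difficulty is that a single choice of $k$ candidates must agree with $2^n-1$ committees, each computed without seeing the remaining voters.

**Contributions.** We define the *shortfall* of a rule, the largest number of seats by which a population can miss its share. Our main result (Theorem 2) gives an efficient rule with shortfall $o(k)$ for Euclidean preferences in any fixed dimension, when candidate positions are known and $m$ is at most quasi-polynomial in $k$. On a line with $m\ge k(\sqrt k+1)$, we determine the optimal shortfall up to a factor $O(\sqrt{\log m})$. We also prove that restrictions on both the dimension and the number of candidates are necessary.

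## 2 Related Work

**Constrained Multiwinner Elections.** Bredereck et al. [4] and Celis et al. [5] study diversity constraints. Relia [1] adds representation constraints, and later studies their complexity [2] and the utility they give to populations [3]. The experiments in [1] find that even Chamberlin–Courant and Monroe violate representation constraints. Theorem 6 shows that, in the worst case, every efficient rule does.

**Consistency and Robustness.** Consistency [6] constrains a rule when two electorates elect the same committee. Our requirement also applies when they disagree. Bredereck et al. [7] measure how much particular rules change under small changes to the ballots. Sakaue et al. [8] bound the sensitivity of randomized single-winner rules to voter deletion.

**Federated Assemblies.** Halpern et al. [9] randomly select assemblies that overlap proportionally with their child assemblies in a given hierarchy. Their guarantees hold in expectation for general hierarchies, and for every outcome on special ones.

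**Convex Geometry and Privacy.** Bukh and Nivasch [10] replace a point set by a bounded number of points so that no convex set loses much mass. Lemma 2 is a voter-by-voter statement of this kind, and it combines minimax with fractional Helly as Alon and Kleitman [11] do. Choosing a stable point one coordinate at a time follows Beimel et al. [14]. Lemma 4 adapts the exponential and choosing mechanisms [15, 16].

The closest results are [9], [10] and [14]. Our problem differs in that (i) one deterministic outcome must serve all subsets of voters, (ii) small summaries computed separately for different electorates must contain the *same* points, and (iii) this agreement must persist when most voters are removed. We know of no earlier bound for this problem.

## 3 Preliminaries and Notation

**Multiwinner Elections.** Fix a set $C$ of $m$ candidates and a committee size $4\le k<m$. An *electorate* is a finite nonempty set of voters, each with a strict ranking of $C$. A *population* of $V$ is any nonempty $P\subseteq V$. Logarithms have base 2.

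**Preference Domains.** A *domain* is a set of admissible rankings. A *$d$-Euclidean domain* places the candidates at distinct points of $\mathbb R^d$. It consists of the rankings by increasing distance from an ideal point that produces no ties. A domain is *single-crossing* if its rankings can be ordered so that each pair of candidates changes order at most once. Every 1-Euclidean domain is single-crossing.

**Measures.** All measures have finite support. We write $|\nu|$ for total mass and $\nu\wedge\nu'$ for the pointwise minimum. Let $\nu_V$ be the distribution of the rankings cast in $V$. If $P\subseteq V$ and $\alpha=|P|/|V|$, then
$$\alpha\nu_P\le\nu_V\wedge\nu_P. \tag{1}$$

**Convexity.** We use two classical theorems.

- *Fractional Helly* [12]. Let $K$ be a random convex subset, with finitely many possible values, of a nonempty convex set $E$ of dimension at most $j-1$. If $j$ independent copies of $K$ have empty intersection with probability $\beta$, then some $z\in E$ has $\Pr[z\notin K]\le\beta^{1/j}$. This weighted form follows from Kalai's theorem by repeating sets and taking a limit. It is immediate for $j=1$.
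- *Centerpoint.* Let $z$ be a random point of $\mathbb R^d$ with finitely many values. Their convex hull contains a point $z^*$ such that $\Pr[z\notin K]\ge1/(d+1)$ for every convex $K$ not containing $z^*$.

## 4 Attribute-Blind DiRe Model

A *rule* $f$ on a domain deterministically assigns a size-$k$ committee to every electorate. It may depend on the domain, and hence on the candidates' positions. It is not told the populations or the voters' ideal points. Thus $W=f(V)$ and $W_P=f(P)$. The rules we construct are anonymous, while our lower bounds do not assume anonymity.

**Definition 1 (Efficiency).** A rule is *efficient* if, whenever all voters prefer $c$ to $c'$ and $c'$ is elected, $c$ is also elected. It is *unanimous* if it elects the top $k$ candidates whenever all voters cast the same ranking.

An efficient rule is unanimous, and it never elects a candidate to whom $k$ others are unanimously preferred. The $k$-Borda rule is efficient. So are Chamberlin–Courant and Monroe with Borda scores, when ties are first broken by total Borda score.

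**Definition 2 (Shortfall).** The *shortfall* of $f$ is
$$\Delta(f)=\sup_{P\subseteq V}\Big(k\frac{|P|}{|V|}-|f(V)\cap f(P)|\Big).$$

**Observation 1.** The committee $f(V)$ satisfies every representation constraint $|W\cap W_P|\ge l^R_P$ with $l^R_P\le k|P|/|V|-\Delta(f)$, for any number of voter attributes.

### 4.1 Rules from Delegates

A ranking *respects* $V$ if it agrees with every pairwise comparison on which $V$ is unanimous. Our rules summarize $V$ by a few such rankings, called delegates.

**Lemma 1.** *Suppose each electorate $V$ is assigned a measure $\Phi_V$ of mass at most 1, supported on at most $r$ rankings that respect $V$. Then there is an efficient rule such that, for all $V$ and $V'$,*
$$|f(V)\cap f(V')|\ge k|\Phi_V\wedge\Phi_{V'}|-r.$$

*Proof.* Fix an order on all rankings. In this order, give each ranking $z$ exactly $\lfloor k\Phi_V(z)\rfloor$ turns. Then give the rest of the $k$ turns to the first ranking, in this order, that is cast in $V$. At each turn, the ranking takes its best unelected candidate. All these rankings respect $V$, so the rule is efficient.

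Any subsequence of the turns elects a subset of the candidates that the full sequence elects. Indeed, suppose this holds before a common turn, and the subsequence takes $c$. Either the full sequence has already taken $c$, or $c$ is its best remaining candidate too.

The sequences for $V$ and $V'$ have a common subsequence of length $\sum_z\lfloor k(\Phi_V\wedge\Phi_{V'})(z)\rfloor$. This gives the bound. ∎

## 5 Representation Results

| Preferences | Best shortfall of an efficient rule | Result |
|---|---|---|
| Single-crossing, including $d=1$ | $\le2\sqrt{k\lceil2\log m\rceil}$ | Thm. 1 |
| $d$-Euclidean | $O(kd^4\log\log m\,\log\log k/\log k)$ | Thm. 2 |
| $d=1$, $m\ge k(\sqrt k+1)$ | $\ge\lfloor\sqrt k\rfloor/8$ | Thm. 3 |
| $d=1$, $k$ fixed, $m\to\infty$ | tends to $k$ | Thm. 4 |
| A grid with $d=\Theta(\log^2k)$ | $\ge k/5$ | Thm. 5 |
| Unrestricted, $m>2k$ | $\ge k-2k^2/(m-2k+1)$ | Thm. 6 |

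*Table 1: Bounds on the shortfall without diversity constraints.*

### 5.1 One Dimension

**Theorem 1.** *Every single-crossing domain has an efficient rule with shortfall at most $2\sqrt{k\lceil2\log m\rceil}$.*

*Proof.* The domain has at most $\binom m2+1$ rankings. Using their single-crossing order, place them in a binary search tree with at most $h=\lceil2\log m\rceil$ levels. Let $\varepsilon=\sqrt{h/k}$.

We move mass up the tree, in the spirit of the q-digest [20]. Each node passes up to $\varepsilon$ units upward and keeps the excess. Formally, for a measure $\nu$, let $S_v$ be the mass in the subtree of $v$. If $v$ has children $v_1,v_2$, with absent children having mass zero, then $v$ passes on $\min(S_v,\varepsilon)$ and keeps
$$\Phi(\nu)(v)=\max\{0,\ \nu(v)+\min(S_{v_1},\varepsilon)+\min(S_{v_2},\varepsilon)-\varepsilon\}.$$
The map $\Phi$ is monotone in $\nu$. Mass is lost only at the root, so $|\nu|-\varepsilon\le|\Phi(\nu)|\le|\nu|$.

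Set $\Phi_V=\Phi(\nu_V)$. A node with positive mass is either cast in $V$ or has cast rankings in both of its subtrees. In both cases it respects $V$. Such a node also has $S_v>\varepsilon$, so there are at most $h/\varepsilon$ of them.

By (1) and monotonicity, both $\Phi_V$ and $\Phi_P$ dominate $\Phi(\alpha\nu_P)$, whose mass is at least $\alpha-\varepsilon$. Lemma 1 gives a shortfall of at most $\varepsilon k+h/\varepsilon=2\sqrt{kh}$. ∎

### 5.2 Higher Dimensions

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $0<\gamma\le1$ and $\tau=\kappa d^4(\log\log m)/\gamma$. Every $d$-Euclidean domain has an efficient rule such that, for all $P\subseteq V$,*
$$|f(V)\cap f(P)|\ \ge\ (1-\gamma)\,k\frac{|P|}{|V|}-\tau k^{1-1/\tau}.$$
*In particular, it has an efficient rule with shortfall $O(kd^4\log\log m\,\log\log k/\log k)$.*

We assign each voter a random delegate point, one coordinate at a time. Only the resulting distribution is used, so the rule is deterministic.

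Lemma 2 shows that few values of the next coordinate suffice, but these values may differ between electorates. Lemma 3 surrounds each voter's value by an interval that contains almost any competing choice. Applying it repeatedly gives nested intervals that interleave for any two electorates. Lemma 4 then makes nearly the same random choice from both chains of intervals.

#### 5.2.1 Regions and completions

Fix one ideal point for each ranking in the domain, and identify the domain with the resulting finite set $X$. Let $Q$ be an axis-parallel cube containing $X$. For each ordered pair $(c,c')$, consider the open halfspace of points closer to $c$ than to $c'$. Fix a closed halfspace inside it that contains the same points of $X$.

A *region* is an intersection of $Q$ with any number of these closed halfspaces. Let $K(V)$ be the smallest region containing the points of $V$. Ranking the candidates by distance from any point of $K(V)$, with fixed tie-breaking, respects $V$.

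For a *prefix* $a\in\mathbb R^i$, let $Q_a=\{z\in Q:(z_1,\dots,z_i)=a\}$. A *state* of length $i$ is a pair $s=(x,a)$ with $x\in X$ and $Q_a\neq\emptyset$.

Let $\nu$ be a probability measure on states of length $i$. Its *width* is the number of distinct prefixes in its support. A *completion* $y$ chooses a point $y(s)\in Q_a$ for every state $s=(x,a)$ in the support. Its *error* is
$$\max_{\text{regions }K}\ \nu\{s=(x,a):x\in K,\ y(s)\notin K\}.$$

A *corner* of $Q_a$ is a vertex of $Q_a\cap K$ for some region $K$. Each corner is determined by $a$ and at most $d$ bounding hyperplanes. Hence $Q_a$ has fewer than $2^h$ corners, where now
$$h=\lceil d\log(m^2+2d)\rceil+1.$$
For $i<d$, the *height* of $z\in Q_a$ is $z_{i+1}$. Let $A_a$ be the set of heights of the corners of $Q_a$.

Any $z\in Q_a$ can be moved to a corner without leaving any region that contains it. To do so, take a vertex of $Q_a\cap K$, where $K$ is the smallest region containing $z$. We can choose this vertex to be at least as high as $z$, or at most as high.

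#### 5.2.2 Few heights suffice

**Lemma 2.** *Suppose $\nu$ has length $i<d$, width at most $r$, and a completion of error at most $e\in(0,1]$. Then it has a completion of error at most $2e$ in which every state with prefix $a$ gets a height in $A_a$, and at most $2r((d+1)/e)^d$ pairs (prefix, height) occur.*

*Proof.* Put $j=d-i$, $\varepsilon=e/(d+1)$ and $\delta=\varepsilon^j/r$. Take a completion $y$ of error at most $e$ whose values are corners.

For each prefix, scan the heights of $y$ upward and group them into blocks, closing a block as soon as its mass reaches $\delta$. There are at most $r+1/\delta\le2r\varepsilon^{-d}$ blocks in total. Let $b(s)$ be the greatest height in the block of $s=(x,a)$. Put $E(s)=Q_{(a,b(s))}$, which has dimension at most $j-1$.

We claim that every convex set $K$ satisfies
$$\nu\{s:y(s)\in K,\ K\cap E(s)=\emptyset\}\le\varepsilon^j. \tag{2}$$
Fix a prefix, and consider its highest block containing a state $s'$ with $y(s')\in K$, if there is one. If $s$ lies in a lower block and $y(s)\in K$, then the segment from $y(s)$ to $y(s')$ meets $E(s)$. Thus the states counted in (2) lie in the block of $s'$, strictly below its greatest height. They have mass less than $\delta$. Summing over prefixes proves (2).

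Let $\rho$ be any distribution on regions. Let $\beta(s)$ be the probability that the intersection of $j$ independent regions contains $y(s)$ and misses $E(s)$. By (2), $\sum_s\nu(s)\beta(s)\le\varepsilon^j$.

Write $p=\rho\{K:y(s)\in K\}$. If $p>0$, apply fractional Helly to $K\cap E(s)$, conditioned on $y(s)\in K$. Here $j$ copies have empty intersection with probability $\beta(s)/p^j$. We obtain $z(s)\in E(s)$ with
$$\rho\{K:y(s)\in K,\ z(s)\notin K\}\le\beta(s)^{1/j}.$$
If $p=0$, any point of $E(s)$ works. We may take $z(s)$ to be a corner of $E(s)$. Jensen's inequality gives
$$\mathbb E_{K\sim\rho}\ \nu\{s:y(s)\in K,\ z(s)\notin K\}\le\varepsilon.$$

There are finitely many regions and finitely many corner-valued maps $z$. By the minimax theorem, some random $z$ satisfies this bound in expectation for every fixed region $K$. Let $z^*(s)\in E(s)$ be a centerpoint of $z(s)$. Then every region satisfies
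$$\nu\{s:y(s)\in K,\ z^*(s)\notin K\}\le(d+1)\varepsilon=e.$$
Hence $z^*$ has error at most $2e$, and its height at $s$ is $b(s)$. ∎

#### 5.2.3 Envelopes

**Lemma 3.** *Let $0<\zeta\le1$. Suppose $\nu$ has length $i<d$ and a completion of error at most $e$. Then there are completions $u,\ell$ of error at most $(d+1)^2e/\zeta$ with the following property. Every completion of error at most $e$ is higher than $u$ on mass at most $\zeta$, and lower than $\ell$ on mass at most $\zeta$.*

*Proof.* By symmetry, we only construct $u$. Since points can be moved upward to corners, it suffices to handle the finite set $\mathcal Y$ of corner-valued completions of error at most $e$. Put $q=\lfloor(d+1)/\zeta\rfloor$.

Given any distribution on $\mathcal Y$, draw $y,y^1,\dots,y^q$ independently. Let $z(s)$ be a highest point among $y^1(s),\dots,y^q(s)$. Then $z$ is corner-valued and has error at most $qe$. By exchangeability, $y(s)$ is strictly higher than $z(s)$ with probability at most $1/(q+1)$.

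By minimax, there is a random completion $z$, always of error at most $qe$, such that each fixed $y\in\mathcal Y$ is higher than $z$ on expected mass at most $1/(q+1)$.

Let $u(s)$ be a centerpoint of $z(s)$. Then $u$ has error at most $(d+1)qe$. If $y(s)$ is higher than $u(s)$, then it is higher than $z(s)$ with probability at least $1/(d+1)$. Such states therefore have mass at most $(d+1)/(q+1)\le\zeta$. ∎

#### 5.2.4 A stable choice of height

Fix $0<\eta\le1/2$ and put $T=2\lceil\log(2h+1)/\eta\rceil$. Let $A\subset\mathbb R$ have fewer than $2^h$ elements, arranged in a binary search tree with at most $h$ levels.

A *chain* is a sequence of closed intervals $J_0\subseteq\dots\subseteq J_T$ with $J_0\cap A\ne\emptyset$. Two chains *interleave* if $J_t\subseteq J'_{t+1}$ and $J'_t\subseteq J_{t+1}$ for all $t<T$.

**Lemma 4.** *Each chain $J$ can be assigned a distribution $p_J$ on $A\cap J_T$ such that:*

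1. *for every $b\in A\cap J_0$, the support of $p_J$ lies on the path from the root to $b$;*
2. *if $J$ and $J'$ interleave, then $|p_J\wedge p_{J'}|\ge1-2\eta$.*

*Proof.* For a node $v$, let $R(v)$ be the open interval between its nearest smaller and nearest larger proper ancestors, using $\pm\infty$ when these are absent. Then $A\cap R(v)$ is the subtree of $v$. Define
$$\sigma(v)=\min\big(\#\{t:v\in J_t\},\ \#\{t:J_t\subseteq R(v)\}\big),\qquad w(v)=(1+\eta)^{\sigma(v)}-1.$$

Let $v$ be the node of $J_{T/2}$ closest to the root. The endpoints of $R(v)$ lie outside $J_{T/2}$, so $J_{T/2}\subseteq R(v)$ and $\sigma(v)>T/2$. Since $1+\eta\ge2^\eta$, we get $|w|\ge2h$.

Set $p_J=w/|w|$. A node $v$ of positive weight satisfies $v\in J_T$ and $J_0\subseteq R(v)$, which proves the first property.

Passing to an interleaved chain changes each count in $\sigma(v)$ by at most one. Thus $|w(v)-w'(v)|\le\eta(1+w(v))$. At most $2h$ nodes have positive weight in either chain, so
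$$\|w-w'\|_1\le\eta(2h+|w|)\le2\eta|w|.$$
Therefore $\|p_J-p_{J'}\|_1\le2\|w-w'\|_1/|w|\le4\eta$, which is the second property. ∎

#### 5.2.5 Constructing the rule

Fix $0<\zeta\le1$, and put $L=2(d+1)^2/\zeta^2$ and $B=L^{T+1}$. Fix one search tree with at most $h$ levels on each set $A_a$.

**Lemma 5.** *Fix $i<d$, $r$ and $e\in(0,1]$. Consider the measures $\nu$ of length $i$ and width at most $r$ that have a completion of error at most $e$. Each can be assigned a probability measure $\nu^+$ of length $i+1$, with the same marginal on $X$, such that:*

1. *$\nu^+$ has a completion of error at most $Be$;*
2. *$\nu^+$ has width at most $2hr((d+1)/e)^d$;*
3. *any two such measures satisfy $|\nu^+\wedge\nu'^+|\ge(1-2\eta)|\nu\wedge\nu'|-9T\zeta$.*

*Proof.* Put $e_t=2eL^t$. Let $u^0=\ell^0$ be the completion from Lemma 2. For $1\le t\le T$, obtain $u^t,\ell^t$ from Lemma 3 with error bound $2e_{t-1}/\zeta$. Then $u^t$ and $\ell^t$ have error at most $e_t$ for every $t\ge0$. These choices are fixed once for each $\nu$.

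For $s=(x,a)$, let $J_t(s)$ be the smallest interval containing the heights of $u^0(s),\ell^0(s),\dots,u^t(s),\ell^t(s)$. These intervals form a chain for $A_a$. Define
$$\nu^+(x,(a,b))=\nu(s)\,p_{J(s)}(b).$$

*Error.* Complete $(x,(a,b))$ by a point of height $b$ in the convex hull of all the points $u^t(s),\ell^t(s)$. If this point is outside a region, so is one of those points. As $L\ge8$, the error is at most $2\sum_{t=0}^Te_t\le8eL^T\le Be$.

*Width.* The height of $u^0(s)$ lies in $A_a\cap J_0(s)$. By Lemma 4(1), each pair (prefix, height) used by $u^0$ produces at most $h$ new prefixes.

*Overlap.* Let $S$ consist of the states in both supports with $\zeta\le\nu(s)/\nu'(s)\le1/\zeta$. Outside $S$ we have $\nu\wedge\nu'\le\zeta(\nu+\nu')$, so the common mass there is at most $2\zeta$.

Fix $t<T$, and let $y'$ be one of the completions $u'^t,\ell'^t$ chosen for $\nu'$. Complete $\nu$ by using $y'$ on $S$ and $u^0$ elsewhere. This completion has error at most $e_t/\zeta+e_0\le2e_t/\zeta$. By the choice of $u^{t+1}$ and $\ell^{t+1}$, the height of $y'(s)$ lies in $J_{t+1}(s)$ for all $s\in S$ outside a set of $\nu$-mass at most $2\zeta$.

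Take the union of these exceptional sets over all $t<T$ and both choices of $y'$. Then do the same with $\nu$ and $\nu'$ exchanged. This removes common mass at most $8T\zeta$.

On every remaining state of $S$, the two chains interleave. By Lemma 4(2), that state contributes at least $(1-2\eta)(\nu\wedge\nu')(s)$ to $|\nu^+\wedge\nu'^+|$. Finally, $8T+2\le9T$. ∎

*Proof of Theorem 2.* If $d>\log k$, then $\tau k^{1-1/\tau}\ge k$ for $\kappa\ge2$, and a single cast ranking can serve as the delegate. So assume $d\le\log k$, which gives $\log(2h+1)=O(\log\log m)$.

Take $\eta=\gamma/(2d)$. For a sufficiently large absolute constant $\kappa$, we have $\tau\ge31d^3T$. Set
$$\zeta=\sqrt2\,(d+1)\,k^{-1/(20d^3T)},\qquad\text{so that}\qquad L=k^{1/(10d^3T)}.$$
If $\zeta>1$, then again $\tau k^{1-1/\tau}\ge k$. So assume $\zeta\le1$.

Regard $\nu_V$ as a measure on states of length zero. It has width one, and the completion $y(x)=x$ has error zero. Apply Lemma 5 for $i=0,\dots,d-1$, with $e=\zeta B^{i-d}$ at step $i$. The final prefixes are points of $\mathbb R^d$. Since $2h\le B$ and $(d+1)/\zeta\le B$, their number is at most
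$$\Big(2h\big((d+1)B^d/\zeta\big)^d\Big)^d\le B^{3d^3}\le L^{5d^3T}=\sqrt k.$$

The only completion of the final measure maps each state to its prefix, and it has error at most $\zeta$. All voters' points lie in $K(V)$, so the prefixes outside $K(V)$ have mass at most $\zeta$. Delete them, and let $\Phi_V$ be the measure on rankings induced by the remaining prefixes. These rankings respect $V$.

Applying the same map to two measures cannot reduce their common mass. Hence (1) and Lemma 5(3) give
$$|\Phi_V\wedge\Phi_P|\ge(1-2\eta)^d\alpha-9dT\zeta-2\zeta\ge(1-\gamma)\alpha-10dT\zeta.$$
Lemma 1 now gives an efficient rule whose additive loss is at most
$$10dT\zeta k+\sqrt k\le31d^3T\,k^{1-1/(20d^3T)}\le\tau k^{1-1/\tau}.$$

For the last assertion, choose $\gamma$ so that $\tau=\log k/(2\log\log k)$. Then $\tau k^{1-1/\tau}\le k/\log k$, and $\gamma k$ has the stated order. If this choice needs $\gamma>1$, the assertion follows from $\Delta(f)\le k$. ∎

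### 5.3 Diversity Constraints

Suppose the candidates have any number of attributes, with lower bounds on the number elected from each group. A candidate's *type* is its list of attribute values.

**Corollary 1.** *Suppose some size-$k$ committee satisfies the diversity constraints and has members of $g$ types. Then the rules of Theorems 1 and 2 can be modified so that every committee they elect satisfies those constraints, and efficiency holds among candidates of the same type. The bound in Theorem 1 becomes $2\sqrt{gk\lceil2\log m\rceil}$. The loss in Theorem 2 grows by at most $g\sqrt k$.*

*Proof.* Reserve for each type as many seats as it has in the given committee. Run the procedure of Lemma 1 separately within each type, with the same $\Phi_V$. The rounding loss becomes $gr$. In Theorem 1, take $\varepsilon=\sqrt{gh/k}$. In Theorem 2, $r\le\sqrt k$. ∎

## 6 Impossibility Results

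In this section there are no diversity constraints. We first turn an arbitrary rule into a continuous map.

**Lemma 6.** *Let $f$ be unanimous and let $D>\Delta(f)$. Fix rankings $b_0,\dots,b_q$ in its domain, with top-$k$ sets $S_0,\dots,S_q$. There is a continuous map $F$ from probability vectors $x=(x_0,\dots,x_q)$ to $[0,1]^C$ such that:*

1. *$F(x)$ is an average of indicator vectors of committees $f(V)$, where each $V$ uses only rankings $b_j$ with $x_j>0$;*
2. *$\sum_cF_c(x)(1-F_c(x))\le D$;*
3. *$\sum_{c\in S_j}F_c(x)\ge kx_j-D$ for every $j$.*

*Proof.* Take a large integer $N$. For $t\in[0,1)$, let $V(x,t)$ contain the voters $(j,i)$ with $1\le i\le\lfloor Nx_j+t\rfloor$, where voter $(j,i)$ casts $b_j$. Put
$$F(x)=\int_0^1\mathbf 1_{f(V(x,t))}\,dt.$$
The electorates $V(x,t)$ and $V(x',t)$ differ for a set of $t$ of measure at most $N\|x-x'\|_1$. Hence $F$ is continuous.

For fixed $x$, the electorates are nested and have sizes within $q+1$ of $N$. The sum in the second property equals the average of $k-|f(V(x,t))\cap f(V(x,t'))|$ over $t$ and $t'$. It is therefore at most $\Delta(f)+O(k(q+1)/N)$.

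The voters casting $b_j$ have share $x_j\pm O((q+1)/N)$, and they elect $S_j$ if there are any. Both bounds follow for large $N$. ∎

### 6.1 Shortfall w.r.t. Committee Size

On a line, any block of $k$ consecutive candidates is the top-$k$ set of an ideal point near the midpoint of the block.

**Theorem 3.** *On any 1-Euclidean domain with $m\ge k(\sqrt k+1)$, every unanimous rule has shortfall at least $\lfloor\sqrt k\rfloor/8$.*

*Proof.* Put $q=\lfloor\sqrt k\rfloor\ge2$ and $D=q/8$, and suppose $\Delta(f)<D$. Apply Lemma 6 to rankings with disjoint top-$k$ sets $S_0,\dots,S_q$. Write $G_j=\sum_{c\in S_j}F_c$.

Let $\lambda$ be whichever of $q/2$ and $(q+1)/2$ is not an integer. Then $\lambda<7q/8\le k/q-D$.

Let $(x_1,\dots,x_q)$ range over $[0,1/q]^q$, with $x_0=1-\sum_{j\ge1}x_j$. Map each $x_j$ to $x_j+\lambda-G_j(x)$, truncated to $[0,1/q]$. By Brouwer's theorem, this map has a fixed point.

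Whenever $x_j=1/q$, Lemma 6(3) gives $G_j>\lambda$. So at the fixed point, each $j\ge1$ either has $G_j=\lambda$, or has $x_j=0$ and $G_j>\lambda$. Let $t$ count the indices of the first kind.

For such an index, $\sum_{c\in S_j}F_c(1-F_c)$ is the variance of a sum of independent Bernoulli variables with half-integer mean. It is therefore at least $1/4$. Lemma 6(2) gives $t\le4D=q/2$.

The numbers $G_j-kx_j$, for $0\le j\le q$, have sum at most zero. All are at least $-D$, and $q-t$ of them are at least $\lambda$. Thus
$$q^2/4\le(q-t)\lambda\le(t+1)D\le q^2/8,$$
a contradiction. ∎

### 6.2 Shortfall w.r.t. the Number of Candidates

The dependence on $m$ in Theorems 1 and 2 cannot be removed. We use Ramsey's theorem, as Alon et al. [17] do for private learning.

**Theorem 4.** *Fix $k$ and $\varepsilon>0$, and let $m$ be sufficiently large. For every efficient rule on a 1-Euclidean domain, there are $P\subseteq V$ with $|P|\ge(1-\varepsilon)|V|$ and $f(P)\cap f(V)=\emptyset$.*

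*Proof.* Take $\lfloor m/k\rfloor$ disjoint blocks of $k$ consecutive candidates. Place one voter near the midpoint of each block, with that block as its top-$k$ set.

Any set $U$ of these voters unanimously prefers all members of its first block to any candidate further left. The same holds on the right. So $f(U)$ lies between the first and last blocks of $U$, inclusive.

Define the *$U$-index* of a candidate $c$ as the number of blocks of $U$ that start at or to the left of $c$. Let $p=\lceil k^2/\varepsilon\rceil$. Colour each set $U$ of $p$ voters by the set of $U$-indices of the members of $f(U)$. Ramsey's theorem gives a set $V$ of $p+k^2$ voters whose $p$-subsets all have the same colour $I$, where $|I|\le k$.

For $0\le i\le k^2$, let $P_i$ consist of voters $i+1,\dots,i+p$ of $V$, counted from the left. The members of $f(P_i)$ have $V$-indices in $i+I$. The members of $f(V)$ have at most $k$ distinct $V$-indices, and $i+I$ meets these for at most $k^2$ values of $i$. Some $f(P_i)$ is therefore disjoint from $f(V)$. ∎

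### 6.3 Shortfall w.r.t. Dimension

The next proof adapts Matoušek's lower bound for weak $\varepsilon$-nets [13].

**Theorem 5.** *There is an absolute constant $\kappa'$ such that, for $d\ge\kappa'\log^2k$, some $d$-Euclidean election with $m=(200d+1)^d$ has the following property. Every efficient rule leaves some population with at least a fifth of the voters without any of its winners.*

*Proof.* Place the candidates on the grid of spacing $1/(100d)$ in $[-1,1]^d$. Place a voter at each $x\in\{-1,1\}^d$. Break ties by a perturbation that preserves all strict comparisons. Let $W$ be the elected committee, and put $R^2=8\ln(16k)$.

For each $w\in W$ with $\|w\|>R$, discard the voters with $\langle x,w/\|w\|\rangle>R/2$. By Hoeffding's inequality, this discards a total fraction of at most $k\exp(-R^2/8)=1/16$.

Choose a uniformly random $u\in\{\pm1/\sqrt d\}^d$. If $\|w\|\le R$, then
$$\Pr[\langle w,u\rangle>1/4]\le\exp(-d/(32R^2))<1/k.$$
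So we can fix $u$ with $\langle w,u\rangle\le1/4$ for all such $w\in W$. By the central limit theorem, for large $\kappa'$, more than $30\%$ of the voters have $\langle x,u\rangle\ge1/2$. Let $P$ consist of those not discarded. Its share exceeds $1/5$.

Every $w\in W$ is at distance at least $1/4$ from the convex hull of $P$. Let $w^*$ be the nearest point of that hull. For each $x\in P$,
$$\|x-w\|^2\ge\|x-w^*\|^2+1/16.$$
Every vertex $c$ of a grid cell containing $w^*$ is within $1/(100\sqrt d)$ of $w^*$. Since $\|x-w^*\|\le2\sqrt d$, we get $\|x-c\|^2\le\|x-w^*\|^2+0.05$. Thus $P$ unanimously prefers $2^d\ge k$ candidates to $w$, and $w\notin f(P)$. ∎

For $m$ quasi-polynomial in $k$, a shortfall of $o(k)$ is therefore always achievable when $d\le(\log k)^{1/5}$, and it can be impossible when $d=O(\log^2k)$.

### 6.4 Unrestricted Preferences

Without a domain restriction, a number of candidates linear in $k$ already forces a large shortfall. The proof uses Gale's lemma as Bárány [18] does, together with a local Borsuk–Ulam argument similar to that of Chase et al. [19].

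**Theorem 6.** *If $m>2k$, every efficient rule on the domain of all rankings has*
$$\Delta(f)\ge k-\frac{2k^2}{m-2k+1}.$$

*Proof.* Put $q=m-2k$ and $\theta=2k/(q+1)$. By Gale's lemma [21], the candidates can be placed on the unit sphere $\mathbb S^q$ so that every open hemisphere contains at least $k$ of them. By compactness, there is $\delta>0$ such that every $u\in\mathbb S^q$ has $k$ candidates $c$ with $\langle u,c\rangle\ge3\delta$.

Cover the sphere by finitely many open balls of radius $\delta$, with centres $v_j$. Let $b_j$ rank the candidates by decreasing inner product with $v_j$, breaking ties arbitrarily. Take any $D>\Delta(f)$, and compose the map of Lemma 6 with a partition of unity subordinate to the cover. Call the result $F(u)$.

Every ranking used at $u$ prefers the above $k$ candidates to each $c'$ with $\langle u,c'\rangle\le0$. By efficiency, $F(u)$ and $F(-u)$ have disjoint supports.

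Suppose that every $F(u)$ has a coordinate exceeding $\theta$. Define
$$H_c(u)=\max(0,F_c(u)-\theta)-\max(0,F_c(-u)-\theta).$$
The map $H$ is continuous, odd and nowhere zero. Each $H(u)$ has fewer than $2k/\theta=q+1$ nonzero coordinates. Multiply it by a $q\times m$ Vandermonde matrix, any $q$ columns of which are independent. This gives a continuous odd map $\mathbb S^q\to\mathbb R^q$ with no zero, contradicting the Borsuk–Ulam theorem.

Hence some $F(u)$ has all coordinates at most $\theta$. Lemma 6(2) gives $D\ge k(1-\theta)$. ∎

## 7 Conclusion and Future Work

**Conclusion:** In low-dimensional Euclidean elections with a quasi-polynomial number of candidates, an efficient rule can give every population its share of its own winners, up to $o(k)$ seats, without using voter attributes. With unrestricted preferences and $m\gg k$, every efficient rule can deny almost all of its winners to a population containing almost all voters. This gives a worst-case justification for declaring populations in advance, as the DiRe model does.

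**Future Work:** Theorem 2 is an asymptotic existence result. Its bound is uninformative for small committees, and its proof solves zero-sum games that may be exponentially large. It remains open whether the plane admits a shortfall of $k^{1-c}\,\mathrm{polylog}\,m$ for some $c>0$, and whether such a rule can run in polynomial time. It is also open where the critical dimension lies between the bounds of Theorems 2 and 5, and whether Theorem 1 extends to all single-peaked rankings.
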